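# On Comparing Conditional Sibson's α-Mutual Informations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sibson's α-Mutual Information has many conditional versions, one for each choice of the factors of a Markov chain that are optimised. We ask how much one version says about another. For every two versions and every two orders in $(0,\infty]$, we find the best comparison constant that is valid over all finite alphabets. The answer depends on the versions only through one integer. It extends to any two nested Bayesian network models in which no node has all the others as parents. For orders above one, either the constant is 1, or one measure can diverge while the other vanishes. The same integer gives the exact worst-case gap between the error exponents of the associated tests. We also obtain the exact worst-case Hellinger approximation factor of the maximum-likelihood projection onto such a network. For hierarchical log-linear models, this factor is finite exactly when the model is decomposable.

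## I. Introduction

Esposito, Wu and Gastpar [1] construct conditional versions of Sibson's α-Mutual Information in two steps. They factorise the Markov chain $X-Z-Y$ induced by $P_{XYZ}$, and they minimise a Rényi divergence over one of the factors. Their three natural candidates are

$$
\begin{aligned}
I^Z_\alpha&=\min_{Q_Z}D_\alpha(P_{XYZ}\|Q_ZP_{X|Z}P_{Y|Z}),\\
I^{Y|Z}_\alpha&=\min_{Q_{Y|Z}}D_\alpha(P_{XYZ}\|P_ZP_{X|Z}Q_{Y|Z}),\\
I^Y_\alpha&=\min_{Q_Y}D_\alpha(P_{XYZ}\|Q_YP_{Z|Y}P_{X|Z}).
\end{aligned}
$$

The second is due to Tomamichel and Hayashi [2], who also minimise over all factors at once. Each choice has its own hypothesis testing problem, and [1], [3] leave the choice to the application.

Suppose that an application needs one version and that we can only bound another. How much is lost in the conversion? In this work we determine the loss exactly, uniformly over finite alphabets (Theorem 1). For example,

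$$\alpha I^{Y|Z}_\alpha\le I^Z_\alpha\le \tfrac1\alpha I^{Y|Z}_\alpha\qquad(0<\alpha<1),$$

and both constants are optimal. For $\alpha>1$, either measure can tend to zero while the other tends to infinity.

We work with Bayesian networks, of which $X-Z-Y$ is a special case, assuming that no node has all the others as parents. On a fixed network, the loss is governed by the size of a largest antichain of node families (Theorem 2). Sec. IV gives the loss an operational meaning. Sec. V applies the result to maximum-likelihood projections.

Some upper bounds of this kind have precedents. The change of order $\alpha\mapsto2-1/\alpha$ relates optimised and non-optimised conditional Rényi entropies [4]. Factors such as $1/\alpha$ occur in the analysis of pretty good measurements and recovery [5], [6]. Recent work on quantum Rényi conditional mutual information [7], [8] proves chain rules with shifted orders.

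The closest work is that of Rubboli, Arqand and Wilde [7]. They give variational formulas for a non-optimised and an optimised three-variable measure, from which our upper bounds for that pair follow by data processing. Lemma 1 is the network form of these formulas and of those in [3], [9]. The use of up-sets and secret sharing for marginal relative entropies comes from Ibinson, Linden and Winter [10]. To our knowledge, the optimal constants, the matching impossibility results and their description in terms of the graph are new.

## II. Background and definitions

All alphabets are finite, but their sizes are unrestricted. Logarithms are natural.

### A. Rényi divergence

For $\alpha\in(0,1)\cup(1,\infty)$, let

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_{x:P(x)>0}P(x)^\alpha Q(x)^{1-\alpha}.$$

The orders $1$ and $\infty$ are defined by continuity, and $D=D_1$. The divergence is non-decreasing in $\alpha$ and satisfies data processing [11]. Put

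$$\rho_\alpha=\frac{\alpha}{1-\alpha},\qquad\rho_\infty=-1 .$$

Thus $\rho_\alpha>0$ for $\alpha<1$, and $\rho_\alpha\le-1$ for $\alpha>1$. By [11, Thm. 30],

$$
D_\alpha(P\|Q)=\begin{cases}\min_{R\ll P}\,\{D(R\|Q)+\rho_\alpha D(R\|P)\},&\alpha<1,\\ \max_{R\ll P}\,\{D(R\|Q)+\rho_\alpha D(R\|P)\},&\alpha>1.\end{cases}\tag{1}
$$

The case $\alpha=\infty$ is immediate, since the objective is then $\mathbb E_R\log(P/Q)$.

### B. Conditional Sibson's information on a graph

Let $P$ be the pmf of $(X_i)_{i\in V}$, where $|V|=n$, and let $P_S$ be its marginal on $S\subseteq V$. In a directed acyclic graph (DAG) $G$ on $V$, node $i$ has parents $\mathrm{pa}(i)$ and *family* $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$. We call $G$ *proper* if no family equals $V$.

The model $\mathcal M(G)$ consists of the pmfs $\prod_iQ_i(x_i|x_{\mathrm{pa}(i)})$. We write $P^G=\prod_iP_{i|\mathrm{pa}(i)}$, taking conditionals on null events to be uniform.

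**Definition 1.** A *scheme* $A=(G_A,F_A)$ consists of a proper DAG and a set $F_A\subseteq V$ of *free* nodes. The other nodes are *fixed*. Let $\mathcal Q_A(P)$ be the set of pmfs

$$\prod_{i\in F_A}Q_i(x_i|x_{\mathrm{pa}(i)})\prod_{i\notin F_A}P_{i|\mathrm{pa}(i)}(x_i|x_{\mathrm{pa}(i)})$$

with arbitrary kernels $Q_i$. We define

$$I^A_\alpha(P)=\min_{Q\in\mathcal Q_A(P)}D_\alpha(P\|Q).$$

The measures $I^Z_\alpha$ and $I^{Y|Z}_\alpha$ use the graph $X\leftarrow Z\to Y$, with $Z$ and $Y$ free respectively. The measure $I^Y_\alpha$ uses $Y\to Z\to X$, with $Y$ free.

We need one standard fact, the completeness of graphical separation [12, Ch. 3], [13]. Let $S_1,S_2,S$ be disjoint, and let $W$ consist of their nodes and all ancestors of these nodes. The *moral graph* on $W$ is the undirected graph obtained by making $\mathrm{fa}(j)$ a clique for every $j\in W$. If $X_{S_1}\perp X_{S_2}\mid X_S$ holds throughout $\mathcal M(G)$, for all alphabets, then $S$ separates $S_1$ from $S_2$ in this graph.

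## III. Comparison

### A. Statement

**Definition 2.** An *up-set* is a collection $\mathcal U$ of subsets of $V$ that is closed under supersets, contains $V$ and does not contain $\emptyset$. It *cuts* node $i$ if $\mathrm{fa}(i)\in\mathcal U$ and $\mathrm{pa}(i)\notin\mathcal U$. Let $\ell_A(\mathcal U)$ be the number of fixed nodes of $A$ that it cuts, and set

$$\delta(A,B)=\max_{\mathcal U}\,[\ell_A(\mathcal U)-\ell_B(\mathcal U)].$$

The up-set $\{V\}$ cuts no node, so $\delta(A,B)$ is a non-negative integer.

**Theorem 1.** *Let $A,B$ be schemes with $\mathcal M(G_B)\subseteq\mathcal M(G_A)$ for all alphabets, and let $\delta=\delta(A,B)$. Given $\alpha,\beta\in(0,\infty]$, let $C$ be the smallest constant such that*

$$I^A_\beta(P)\le C\,I^B_\alpha(P)$$

*for every $P$ on every choice of finite alphabets.*

1. *If $\alpha,\beta<1$, then*
$$C=\max\Big\{1,\frac{\rho_\beta+\delta}{\rho_\alpha}\Big\}.$$
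2. *If $\beta\le1\le\alpha$, or if $\alpha,\beta>1$ and $\rho_\beta+\delta\le\rho_\alpha$, then $C=1$.*
3. *In every other case, there is a sequence of pmfs along which $I^B_\alpha\to0$ and $I^A_\beta\to\infty$.*

*Remark 1.* The inclusion of the models is necessary for any comparison, since a pmf in $\mathcal M(G_B)\setminus\mathcal M(G_A)$ has $I^B_\alpha=0<I^A_\beta$. When $G_A=G_B$, properness loses nothing. Indeed, by data processing, a node whose family is $V$ can be deleted without changing either measure.

For two schemes on the same graph, $\delta$ has a simple form. The *width* $w_G(F)$ of $F\subseteq V$ is the largest number of nodes of $F$ whose families are pairwise incomparable under inclusion.

**Theorem 2.** *If $G_A=G_B=G$, then $\delta(A,B)=w_G(F_B\setminus F_A)$.*

*Proof.* If $i\ne j$ and $\mathrm{fa}(i)\subseteq\mathrm{fa}(j)$, then $i$ is a parent of $j$. Acyclicity then gives $\mathrm{fa}(i)\subseteq\mathrm{pa}(j)$. Hence the nodes cut by an up-set have pairwise incomparable families. Only nodes of $F_B\setminus F_A$ contribute positively to $\ell_A-\ell_B$, which proves the upper bound.

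Conversely, let $K\subseteq F_B\setminus F_A$ be non-empty, with pairwise incomparable families. By the same observation, the up-set generated by these families cuts exactly the nodes of $K$. ∎

We prove Theorem 1 in the next four subsections, keeping its assumptions throughout.

### B. Upper bounds

Fix $P$. For $R\ll P$, put $d(S)=D(R_S\|P_S)$ and

$$\Lambda_A(R)=\min_{Q\in\mathcal Q_A(P)}D(R\|Q).$$

**Lemma 1.** *We have*

$$\Lambda_A(R)=D(R\|R^{G_A})+\sum_{i\notin F_A}\big[d(\mathrm{fa}_A(i))-d(\mathrm{pa}_A(i))\big].\tag{2}$$

*Moreover, $I^A_\alpha(P)$ is the minimum (if $\alpha<1$) or the maximum (if $\alpha>1$) of $\Lambda_A(R)+\rho_\alpha D(R\|P)$ over $R\ll P$.*

*Proof.* For $Q=\prod_iQ_i\in\mathcal M(G)$,

$$D(R\|Q)=D(R\|R^G)+\sum_iD(R_{i|\mathrm{pa}(i)}\|Q_i\,|\,R_{\mathrm{pa}(i)}).\tag{3}$$

Minimising over the free kernels and applying the chain rule gives (2). For $\alpha<1$, the second claim follows by exchanging two minima in (1).

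For $\alpha>1$, restrict the free kernels to be strictly positive. This changes none of the infima involved. The objective in (1) is then finite, continuous and jointly convex in the kernels. As a function of $R$, it equals $-(1+\rho_\alpha)H(R)$ plus a linear term, so it is concave. Sion's minimax theorem gives the claim. ∎

**Lemma 2.** *For all $R\ll P$, $\ \Lambda_A(R)\le\Lambda_B(R)+\delta\,D(R\|P)$.*

*Proof.* By (3), $D(R\|R^G)=\min_{Q\in\mathcal M(G)}D(R\|Q)$. Hence $D(R\|R^{G_A})\le D(R\|R^{G_B})$.

By data processing, $\mathcal U_s=\{S:d(S)>s\}$ is an up-set for $0\le s<d(V)$. The sum in (2) equals $\int_0^{d(V)}\ell_A(\mathcal U_s)\,ds$, and likewise for $B$. The two integrands differ by at most $\delta$. ∎

Lemmas 1 and 2 give the upper bounds on $C$ when both orders lie on the same side of 1. For orders below 1 we also use $\Lambda_B\ge0$. If $\beta\le1\le\alpha$, then

$$I^A_\beta\le I^A_1=D(P\|P^{G_A})\le D(P\|P^{G_B})=I^B_1\le I^B_\alpha .$$

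### C. Choosing the up-set

The lower bounds require an optimal up-set that cuts no fixed node of $B$. Such an up-set exists even when the two graphs differ.

**Lemma 3.** *There is an up-set $\mathcal U$ with $\ell_B(\mathcal U)=0$ and $\ell_A(\mathcal U)=\delta$.*

*Proof.* Among the maximisers of $\ell_A-\ell_B$, choose $\mathcal U$ with $\ell_B(\mathcal U)$ minimal. Suppose that it cuts a fixed node $j_0$ of $B$. Extend $j_0$ to a maximal sequence $j_0,j_1,\dots$ of distinct fixed nodes of $B$ such that, for each $r\ge1$,

$$\mathrm{pa}_B(j_r)\in\mathcal U\quad\text{and}\quad\mathrm{pa}_B(j_r)\subseteq\mathrm{fa}_B(j_q)\ \text{ for some }q<r.$$

Let $\mathcal D$ consist of all subsets of the families $\mathrm{fa}_B(j_r)$. Since $G_B$ is proper, $\mathcal U'=\mathcal U\setminus\mathcal D$ is an up-set.

Suppose that $\mathcal U'$ cuts a fixed node $k$ of $B$ that $\mathcal U$ does not cut. Then $\mathrm{pa}_B(k)\in\mathcal U\cap\mathcal D$, so $k$ belongs to the sequence by maximality. This contradicts $\mathrm{fa}_B(k)\in\mathcal U'$. As $j_0$ is no longer cut,

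$$\ell_B(\mathcal U')\le\ell_B(\mathcal U)-1 .$$

It remains to show that $\ell_A(\mathcal U')\ge\ell_A(\mathcal U)-1$, which contradicts the choice of $\mathcal U$.

A node of $G_A$ cut by $\mathcal U$ stays cut unless its family lies in $\mathcal D$. Suppose that two cut nodes $i,i'$ have their families in $\mathcal D$, with $i$ before $i'$ in a topological order of $G_A$. Put $S=\mathrm{pa}_A(i')$. Since $S\notin\mathcal U$, no member of $\mathcal U$ is contained in $S$.

The relation $X_{i'}\perp X_{\mathrm{fa}_A(i)\setminus S}\mid X_S$ holds on $\mathcal M(G_A)$, and therefore on $\mathcal M(G_B)$. Let $W$ consist of $\mathrm{fa}_A(i)\cup\mathrm{fa}_A(i')$ and its ancestors in $G_B$. Let $\Gamma$ be the moral graph of $G_B$ on $W$. By completeness, $S$ separates $i'$ from $\mathrm{fa}_A(i)\setminus S$ in $\Gamma$.

*Claim.* If $T\in\mathcal U\cap\mathcal D$ and $T\subseteq W$, then $j_0\in W$, and every node of $T\setminus S$ is connected in $\Gamma-S$ to the clique $\mathrm{fa}_B(j_0)\setminus S$.

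We use induction on the least $r$ with $T\subseteq\mathrm{fa}_B(j_r)$. First, $j_r\in T$. Otherwise $T\subseteq\mathrm{pa}_B(j_r)$, which contradicts $T\in\mathcal U$ if $r=0$, and the minimality of $r$ if $r\ge1$. Hence $j_r\in W$, and $\mathrm{fa}_B(j_r)$ is a clique of $\Gamma$. This settles the case $r=0$.

If $r\ge1$, the induction hypothesis applies to $T'=\mathrm{pa}_B(j_r)$. The set $T'\setminus S$ is non-empty and lies in the same clique as $T$. This proves the claim.

Apply the claim to $\mathrm{fa}_A(i)$ and to $\mathrm{fa}_A(i')$. It connects $i'$ to the non-empty set $\mathrm{fa}_A(i)\setminus S$ in $\Gamma-S$, contradicting the separation. ∎

In Secs. III-D and III-E, $\mathcal U$ denotes this up-set.

### D. Optimality of the constants

**Lemma 4.** *For each $t>0$, there are pmfs $P_m$ and $\mu_m\ll P_m$ such that, as $m\to\infty$ and with $\Lambda_B$ taken relative to $P_m$,*

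$$D(\mu_m\|P_m)\le t,\qquad\Lambda_B(\mu_m)\to0,\qquad\liminf I^A_\beta(P_m)\ge(\rho_\beta+\delta)t$$

*for every $\beta\in(0,1)$.*

*Proof.* We omit the index $m$. Let $X_i$ have one coordinate $x_{i,T}\in\mathbb Z_m$ for each $T\in\mathcal U$ that contains $i$. Put $\sigma_T=\sum_{i\in T}x_{i,T}$. Let $\mu$ be uniform, and let $\nu$ be $\mu$ conditioned on $\sigma_T=0$ for all $T\in\mathcal U$. Set

$$P=\varepsilon\mu+(1-\varepsilon)\nu,\qquad\varepsilon=e^{-t}.$$

Clearly $D(\mu\|P)\le t$.

If $S\notin\mathcal U$, then $S$ contains no member of $\mathcal U$, so $P_S=\nu_S=\mu_S$. If $S\in\mathcal U$, then $P_S/\mu_S=\varepsilon$ wherever $\sigma_S\ne0$, and $\varepsilon\le P_S/\mu_S\le m^{|\mathcal U|}$ everywhere. Since $\mu(\sigma_S=0)=1/m$,

$$D(\mu_S\|P_S)\to t\,\mathbf 1\{S\in\mathcal U\}.$$

As $\mu$ is a product measure, (2) gives $\Lambda_B(\mu)\to t\,\ell_B(\mathcal U)=0$.

Now take any $Q\in\mathcal Q_A(P)$. Let $E$ be the event that every $\sigma_T$ is non-zero. On $E$, a fixed kernel equals $\varepsilon\mu_i$ if node $i$ is cut, and $\mu_i$ otherwise. Thus $Q=\varepsilon^\delta Q'$ on $E$, where $Q'$ is the pmf obtained by making the fixed kernels uniform. Off $E$ we use $P^\beta\le\mu^\beta+\nu^\beta$. Hölder's inequality yields

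$$\sum P^\beta Q^{1-\beta}\le\varepsilon^{\beta+(1-\beta)\delta}+\Big(\frac{|\mathcal U|}m\Big)^\beta+\sum\nu^\beta Q^{1-\beta}.\tag{4}$$

To bound the last term, choose a sink $v$ of $G_A$ and a node $u\notin\mathrm{fa}_A(v)$. By data processing, we may discard all of $X_u,X_v$ except the pair $(x_{u,V},x_{v,V})$. Condition on the other variables. The pair then has a product law $q\otimes q'$ under $Q$, and it is uniform on a line $a+b=c$ under $\nu$.

The numbers $z_a=\sqrt{q(a)q'(c-a)}$ sum to at most 1. Therefore

$$m^{-\beta}\sum_az_a^{2(1-\beta)}\le m^{-\beta}\max\{1,m^{2\beta-1}\}=m^{-\min\{\beta,1-\beta\}}.$$

Summing over the conditioning variables with Hölder's inequality gives the same bound for the last term of (4). So the last two terms of (4) vanish uniformly in $Q$. Taking logarithms finishes the proof. ∎

For $\alpha<1$, Lemma 1 with $R=\mu_m$ gives $\limsup I^B_\alpha(P_m)\le\rho_\alpha t$. Hence $C\ge(\rho_\beta+\delta)/\rho_\alpha$ in case 1. The next lemma completes cases 1 and 2.

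**Lemma 5.** *$C\ge1$ for all $\alpha,\beta\in(0,\infty]$.*

*Proof.* Keep $u,v$ as above, and give all other variables one-letter alphabets. Then $\mathcal M(G_A)$ consists of the product laws of $(X_u,X_v)$. By the inclusion of the models, $u$ and $v$ are also non-adjacent in $G_B$.

Let $N=2^k$, and let $P$ be uniform on the pairs $x,y\in\mathbb F_2^k$ with $\langle x,y\rangle=1$. Both marginals are uniform on the non-zero vectors, so

$$I^B_\alpha\le D_\infty(P\|P_uP_v)=\log\frac{2(N-1)}N\le\log2 .$$

Let $Q=q\otimes q'$. Call $(x,y)$ *light* if $q(x),q'(y)\le N^{-3/4}$. The other pairs have $P$-probability at most $2N^{3/4}/(N-1)$. The Hadamard matrix $((-1)^{\langle x,y\rangle})$ has operator norm $\sqrt N$. Hence the light pairs with $\langle x,y\rangle=1$ have $Q$-probability at most $(1+N^{-1/4})/2$.

For $\beta<1$, Hölder's inequality on the two parts gives $\sum P^\beta Q^{1-\beta}\le2^{\beta-1}+o(1)$, uniformly in $Q$. Thus $\liminf I^A_\beta\ge\log2$. Monotonicity in the order extends this to all $\beta$. ∎

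### E. Failure of comparison

We now prove case 3. Let $t\to\infty$ and $\varepsilon=e^{-t}$. The integer $m\ge2$ is chosen later, and the estimates (5) and (6) are uniform in $m$.

Each $X_i$ takes values in $\mathbb Z_m\cup\{*\}$, where $*$ is an erasure. Let $\mu$ be the product law with $\mu_i(*)=1-1/t$ and $\mu_i(a)=1/(tm)$ for $a\in\mathbb Z_m$. Define the disjoint events

$$E_0=\big\{x:\{i:x_i\ne*\}\notin\mathcal U\big\},\qquad E_1=\Big\{x\in\mathbb Z_m^V:\sum_ix_i=0\Big\}.$$

Then $\mu(E_0)\ge(1-1/t)^n\to1$. Let $\nu$ be uniform on $E_1$, and set

$$P=(1-\varepsilon)\,\mu(\cdot\,|E_0)+\varepsilon\nu .$$

For a configuration $x_S$ with unerased set $T\subseteq S$,

$$P_S(x_S)=\begin{cases}\varepsilon\,\nu_S(x_S),&T\in\mathcal U,\\(1+o(1))\,\mu_S(x_S),&T\notin\mathcal U.\end{cases}\tag{5}$$

Indeed, if $T\in\mathcal U$, no extension of $x_S$ lies in $E_0$. If $T\notin\mathcal U$, the extension by erasures lies in $E_0$, which gives the lower bound. For the upper bound, $\nu_S(x_S)$ is then either $0$ or $m^{-|S|}\le t^n\mu_S(x_S)$, and $\varepsilon t^n\to0$.

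For any scheme $A'$, let $Q^{A'}\in\mathcal Q_{A'}(P)$ use $\mu_i$ at the free nodes. On $E_1$, equation (5) reads $P_S=m^{-|S|}\varepsilon^{\mathbf 1\{S\in\mathcal U\}}e^{O(\log t)}$ for every $S\ne V$. Multiplying the kernels gives

$$\log\frac P{Q^{A'}}=\begin{cases}o(1)&\text{on }E_0,\\ \log m+(\ell_{A'}(\mathcal U)-1)t+O(\log t)&\text{on }E_1.\end{cases}\tag{6}$$

*Case $\alpha,\beta>1$ and $\rho_\beta+\delta>\rho_\alpha$.* Take $0<c<-\rho_\alpha$ and $m=\lceil e^{ct}\rceil$. For finite $\alpha$, (6) and $\ell_B(\mathcal U)=0$ give

$$\sum P^\alpha(Q^B)^{1-\alpha}\le1+o(1)+e^{(\alpha-1)(c+\rho_\alpha)t+O(\log t)}\to1 .$$

For $\alpha=\infty$ we have $c<1$, so $P/Q^B\to0$ on $E_1$. In both cases $I^B_\alpha\to0$.

All marginals of $\nu$ on proper subsets of $V$ are uniform, so $D(\nu\|\nu^{G_A})=\log m$. Also $D(\nu\|P)=t$. Lemma 1 with $R=\nu$, together with (5), gives

$$I^A_\beta\ge(c+\delta+\rho_\beta)t-O(\log t).$$

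This diverges when $c$ is close enough to $-\rho_\alpha$.

*Case $\alpha\le1<\beta$.* Choose $\gamma>1$ so close to 1 that $\rho_\gamma<\rho_\beta+\delta$. Apply the previous case and use $I^B_\alpha\le I^B_\gamma$.

*Case $\alpha<1=\beta$.* Take $m=\lceil\exp(e^{2t})\rceil$. The first line of (6) and $P(E_0)\to1$ give $I^B_\alpha\to0$. Applying (6) to $A'=(G_A,\emptyset)$ gives

$$I^A_1=D(P\|P^{G_A})=o(1)+\varepsilon(\log m+O(t))\to\infty .$$

This completes the proof of Theorem 1. ∎

### F. Discussion on $I^Z_\alpha$, $I^{Y|Z}_\alpha$ and $I^Y_\alpha$

The three factorisations of $X-Z-Y$ are proper and define the same model. Theorem 1 therefore covers every pair of conditional versions. Write "none" and "all" for the schemes with no free node and with every node free. With $u_S=\mathbf 1\{S\in\mathcal U\}$,

$$
\begin{gathered}
\ell_{\rm none}=u_{XZ}+u_{YZ}-u_Z,\qquad\ell_{Y|Z}=u_{XZ},\qquad\ell_{\rm all}=0,\\
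\ell_Z=\ell_{\rm none}-u_Z,\qquad\ell_Y=\ell_{\rm none}-u_Y .
\end{gathered}
$$

Maximising the differences gives the values of $\delta(A,B)$:

| $A\backslash B$ | none | $Z$ | $Y$ | $Y\vert Z$ | all |
|---|---|---|---|---|---|
| none | 0 | 1 | 1 | 1 | 2 |
| $Z$ | 0 | 0 | 1 | 1 | 2 |
| $Y$ | 0 | 1 | 0 | 1 | 2 |
| $Y\vert Z$ | 0 | 1 | 1 | 0 | 1 |
| all | 0 | 0 | 0 | 0 | 0 |

Setting $\delta=1$ in Theorem 1 gives the following.

**Corollary 1.** *Let $I^A$ and $I^B$ be any two distinct measures among $I^Z$, $I^{Y|Z}$ and $I^Y$.*

1. *For $\alpha\in(0,1)$, $I^A_\alpha\le I^B_\alpha/\alpha$, and the constant is optimal.*
2. *For $\alpha\in(1,\infty]$, $I^A_{2-1/\alpha}\le I^B_\alpha$. For each $\beta>2-1/\alpha$, one can have $I^A_\beta\to\infty$ while $I^B_\alpha\to0$.*

For instance, conditional Maximal Leakage equals $I^{Y|Z}_\infty$ [1]. It bounds $I^Z_2$, but it gives no alphabet-independent bound on $I^Z_\beta$ for any $\beta>2$.

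## IV. Operational meaning

### A. Error exponents

As in [1], [2], we observe $k$ i.i.d. samples and test the null hypothesis $P$ against the composite alternative $\mathcal Q_A(P)$. Let $p^1_k$ be the type-1 error, and let $p^2_k$ be the largest type-2 error over $\mathcal Q_A(P)$. For $r>0$, let $E^A_P(r)$ be the supremum of $\liminf-\frac1k\log p_k^2$ over sequences of tests with $\liminf-\frac1k\log p^1_k\ge r$.

**Theorem 3.** *Under the assumptions of Theorem 1, for every $r>0$,*

$$\sup_P\,\big[E^A_P(r)-E^B_P(r)\big]=\delta(A,B)\,r,$$

*where the supremum is over all pmfs on all finite alphabets.*

*Proof.* Hoeffding's argument [14] gives

$$E^A_P(r)=\min\{\Lambda_A(R):D(R\|P)\le r\}.\tag{7}$$

We recall it briefly. The test that accepts the null when the empirical pmf $\hat R$ satisfies $D(\hat R\|P)\le r$ attains (7), since there are polynomially many types.

For the converse, fix $R$ with $D(R\|P)<r$. Take types converging to $R$ and supported within its support. Any admissible sequence of tests eventually accepts the null on at least half of each such type class. The alternative attaining $\Lambda_A(R)$ then has type-2 exponent at most $\Lambda_A(R)$. Continuity of (2) extends this to $D(R\|P)=r$.

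Lemma 2 and (7) give $E^A_P(r)\le E^B_P(r)+\delta r$. For the reverse direction, take $P_m$ from Lemma 4 with $t=r$. Then $E^B_{P_m}(r)\le\Lambda_B(\mu_m)\to0$. On the other hand, for any $\beta<1$, Lemma 1 gives

$$E^A_{P_m}(r)\ge I^A_\beta(P_m)-\rho_\beta r\ge\delta r-o(1).\qquad∎$$

In particular, the type-2 exponents of the Markovity tests associated with $I^Z_\alpha$ and $I^{Y|Z}_\alpha$ differ by at most the type-1 exponent. This bound is tight in both directions.

### B. Probability bounds

In [1], the probability of an event is bounded through essential suprema that depend on the version used. One can instead use the probability of the event under $P^G$, with a smaller exponent.

**Corollary 2.** *Let $B=(G,F)$ be a scheme and $\alpha\in(1,\infty]$. For every event $E$,*

$$P(E)\le\Big(P^G(E)\,e^{I^B_\alpha(P)}\Big)^\theta,\qquad\frac1\theta=\frac\alpha{\alpha-1}+w_G(F).$$

*No larger $\theta$ is valid over all finite alphabets, even with a constant prefactor.*

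*Proof.* Let $A=(G,\emptyset)$, so that $\delta=w_G(F)$. Choose $\beta\in(1,\infty]$ with $\rho_\beta=\rho_\alpha-\delta=-1/\theta$. Hölder's inequality gives $P(E)\le(P^G(E)e^{I^A_\beta})^\theta$, and Theorem 1 gives $I^A_\beta\le I^B_\alpha$.

For optimality, use Sec. III-E with $m=\lceil e^{ct}\rceil$ and $0<c<-\rho_\alpha$. There $I^B_\alpha\to0$ and $P(E_1)=e^{-t}$, while (6) gives $P^G(E_1)=e^{-(c+\delta)t+O(\log t)}$. Any valid exponent is therefore at most $1/(c+\delta)$. Let $c\uparrow-\rho_\alpha$. ∎

## V. Maximum-likelihood projections

### A. Bayesian networks

The pmf $P^G$ is the member of $\mathcal M(G)$ closest to $P$ in KL divergence. Theorem 1 determines how good it is at other orders. Write $H^2(P,Q)=1-\sum\sqrt{PQ}$.

**Corollary 3.** *Let $G$ be proper, $w=w_G(V)$ and $\alpha\in(0,1)$. Then*

$$
\begin{aligned}
D_\alpha(P\|P^G)&\le\Big(1+w\,\frac{1-\alpha}\alpha\Big)\min_{Q\in\mathcal M(G)}D_\alpha(P\|Q),\\
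H^2(P,P^G)&\le(1+w)\min_{Q\in\mathcal M(G)}H^2(P,Q).
\end{aligned}
$$

*For every such $G$, both constants are optimal over finite alphabets.*

*Proof.* The first statement follows from Theorems 1 and 2 with $A=(G,\emptyset)$ and $B=(G,V)$. The second inequality follows from $H^2=1-e^{-D_{1/2}/2}$ and concavity. Lemma 4 gives Hellinger ratios whose lower limit is at least $(1-e^{-(1+w)t/2})/(1-e^{-t/2})$. This tends to $1+w$ as $t\to0$. ∎

For a rooted tree on $n\ge3$ nodes, the Hellinger subadditivity theorem of Daskalakis and Pan [15] and the triangle inequality give the factor $(1+\sqrt n)^2$. Here $w=n-1$, so the exact factor is $n$. On other graphs $w$ can be much smaller than $n$. For example, $w=2$ for two disjoint complete DAGs of any size.

### B. Hierarchical models

Let $\Delta$ be a collection of at least two pairwise incomparable sets covering $V$. Let $\mathcal E_\Delta$ be the closure of the positive pmfs of the form $\prod_{T\in\Delta}\psi_T(x_T)$. It contains every pmf of this form with non-negative factors. Exactly one $P^\Delta\in\mathcal E_\Delta$ has the same marginals as $P$ on all $T\in\Delta$, and it is the maximum-likelihood projection of $P$ [16, Ch. 3].

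The model is *decomposable* if $\Delta$ can be ordered so that each member meets the union of its predecessors inside a single predecessor. Equivalently, $\Delta$ is the set of maximal cliques of a chordal graph [12, Ch. 2].

**Theorem 4.** *Consider $D_\beta(P\|P^\Delta)$ and $\min_{Q\in\mathcal E_\Delta}D_\alpha(P\|Q)$ over all finite alphabets, with $\alpha,\beta\in(0,\infty]$.*

1. *If $\Delta$ is decomposable, they compare exactly as $I^A_\beta$ and $I^B_\alpha$ do in Theorem 1, with $\delta=|\Delta|$.*
2. *Otherwise, whenever $\alpha<1$ or $\beta>1$, the first can tend to infinity while the second tends to zero.*

*In particular, the optimal factor in squared Hellinger distance is $1+|\Delta|$ for decomposable models, and it is infinite for all others.*

*Proof.* 1) Order $\Delta$ as above, and number the nodes by first appearance. If a node first appears in $T_r$, let its parents be the earlier nodes of $T_r$. The resulting DAG $G$ is proper, with $\mathcal M(G)=\mathcal E_\Delta$ and $P^G=P^\Delta$ [12, Ch. 4]. Its families split into $|\Delta|$ chains, whose largest elements are the members of $\Delta$. Hence $w_G(V)=|\Delta|$, and Theorems 1 and 2 and Corollary 3 apply.

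2) We use a long alternating cycle, familiar from the model of no three-way interaction [17]. Join two nodes whenever they share a member of $\Delta$. Since $\Delta$ is not decomposable, after relabelling there is a set $W=\{1,\dots,s\}$ of one of two kinds:

- (a) $W$ is a chordless cycle, in this order, and $s\ge4$.
- (b) $W$ lies in no member of $\Delta$, every proper subset of $W$ does, and $s\ge3$.

Make the variables outside $W$ constant. Let $y=(x_3,\dots,x_s)$ be a vector of bits. In case (a), let $\mathcal Y$ consist of the two constant vectors, and let $f(y)$ be the common bit. In case (b), let $\mathcal Y=\{0,1\}^{s-2}$, and let $f$ be the parity.

For $N\ge16$, take a positive pmf $(p_e)$ and numbers $\pi_e\in[0,1]$, indexed by $e=(x,b)\in\mathbb Z_N\times\{0,1\}$. Define $P_\pi$ as follows:

- Draw $e\sim p$, and set $X_1=x$ and $X_2=x+b$.
- Set $c=b$ with probability $\pi_e$, and $c=1-b$ otherwise.
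- Draw $y$ uniformly from $\mathcal Y\cap f^{-1}(c)$.

This family has two properties.

*(i) Replacing every $\pi_e$ by $\pi_e-\lambda/p_e$ preserves the marginals on $\Delta$.* The change in the pmf is proportional to $(-1)^{b+f(y)}$. It sums to zero over $x_1$, and also over $x_2$. A member of $\Delta$ containing both 1 and 2 omits all of $y$ in case (a), and at least one bit of $y$ in case (b). Summing over the omitted variables again gives zero.

*(ii) If all $\pi_e\in(0,1)$ and $\sum_e\operatorname{logit}\pi_e=0$, then $P_\pi\in\mathcal E_\Delta$.* The log-odds of $c=1$ given $e$ are $\tau_{x,b}=(2b-1)\operatorname{logit}\pi_{x,b}$. Since $\sum_x(\tau_{x,1}-\tau_{x,0})=0$, we can solve $\psi(x+1)-\psi(x)=\tau_{x,1}-\tau_{x,0}$ on $\mathbb Z_N$. Then $\tau_{x,b}=\phi(x)+\psi(x+b)$ for some $\phi$, and for some $g\ge0$,

$$P_\pi=g(x_1,x_2)\,e^{\phi(x_1)f(y)}\,e^{\psi(x_2)f(y)}\,\mathbf 1_{\mathcal Y}(y).$$

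In case (b), each factor omits a variable of $W$. In case (a), write $f(y)=x_s$ in the first exponential and $f(y)=x_3$ in the second. The indicator is a product of equality constraints along the cycle. This proves (ii).

*Orders $\alpha<1$.* Take $p$ uniform and $P=P_{\pi\equiv1}$. By (i) and (ii), $P^\Delta=P_{\pi\equiv1/2}$. Hence $D_\beta(P\|P^\Delta)=\log2$ for every $\beta$.

Let $Q$ have $\pi_{e_0}=0$ at one index $e_0$ and $\pi_e=1$ elsewhere. It is a limit of pmfs satisfying (ii), so $Q\in\mathcal E_\Delta$. Moreover,

$$D_\alpha(P\|Q)=\frac{1}{\alpha-1}\log\Big(1-\frac1{2N}\Big)=O(1/N).$$

Now take $\lceil\sqrt N\rceil$ independent copies. By uniqueness, the projection of a product is the product of the projections. The two divergences therefore tend to infinity and to zero respectively.

*Orders $\beta>1$.* Take $p_{e_0}=N^{-2}$ and the other $p_e$ equal, so that they are at least $1/(2N)$. Let $P$ have $\pi\equiv\frac12+N^{-1/2}$. Then $D_\infty(P\|P_{\pi\equiv1/2})\to0$, and $P_{\pi\equiv1/2}\in\mathcal E_\Delta$.

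As $\lambda$ in (i) increases from $0$ to $p_{e_0}\pi_{e_0}$, the sum of the logits decreases from a positive value to $-\infty$. By (ii), its zero gives $P^\Delta$. Along the way, each parameter with $e\ne e_0$ stays at least $\frac12+\frac12N^{-1/2}$, so its logit is at least $2N^{-1/2}$. At the zero, the parameter at $e_0$ is therefore at most $e^{-\sqrt N}$.

The event $E=\{e=e_0,\ c=b\}$ thus satisfies $P(E)\ge N^{-2}/2$ and $P(E)/P^\Delta(E)\ge e^{\sqrt N}/2$. By data processing, $D_\beta(P\|P^\Delta)\ge\sqrt N-O(\log N)\to\infty$. ∎

## VI. Conclusions

We have determined how the conditional versions of Sibson's α-Mutual Information compare over finite alphabets. For two schemes on proper DAGs with nested models, the integer $\delta$ gives:

1. the optimal multiplicative loss at orders below one;
2. the exact change of order needed at orders above one;
3. the worst-case gap between the error exponents of the two tests.

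Below order one, the choice of a version for $X-Z-Y$ costs at most a constant factor. Above order one, a bound on one version can be useless for another unless the order is lowered. Our extremal examples use growing alphabets, and we have not determined the best constants for a prescribed alphabet size.
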